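\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\title{The Most Stable Minima of SGD\\ in Deep Linear Networks Are Collapsed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The step size limits the set of minima at which stochastic gradient descent (SGD) is linearly stable. In full-batch training of deep linear networks, the last minima to lose stability are the flattest ones, and much is known about their structure. We ask which minima are the last to lose stability, in mean square, when the batch is not full. First, we show that for any data the network can fit, at any depth and batch size, the largest stable step size equals that of an explicit linear regression problem, maximized over one scalar. We then prove that, under a mild condition on the data, every minimum attaining this step size is collapsed: each of its hidden representations is a scaled isometric copy of the label. Finally, we give a tight bound on how far from collapse a stable minimum can be at smaller step sizes. For white data satisfying the same condition, no flattest minimum is most stable for SGD unless the target is a scaled isometry. The step sizes that the two kinds of minima tolerate can differ by a factor nearly as large as the input dimension.
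\end{abstract}

\section{Introduction}

An overparameterized network can fit its training set in many ways, and the optimizer takes part in choosing among them. One way it does so is through stability. Gradient descent (GD) with step size $\eta$ is linearly stable at a minimum only if the sharpness, namely the top eigenvalue of the Hessian, is at most $2/\eta$ \citep{wu2018}. As the step size grows, fewer minima qualify, until only the flattest are left.

\citet{mm2020} studied these last minima in deep linear networks with white inputs. They computed the least sharpness, and showed that every flattest network carries the top singular vector of the target along a dedicated path, with equal gain in all layers. \citet{fang2026} recently extended this picture to arbitrary input covariances. Flatness, however, is the exact criterion only for GD. For SGD it is merely necessary, and the true threshold depends on the Hessians of all the individual examples \citep{ma2021,mm2024}. This raises a question that, to our knowledge, has not been asked: which implementations of a linear function are the last to remain stable for \emph{SGD}?

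Here we answer this question for data that the network can fit exactly. We first reduce the maximization of the SGD threshold over all global minima to a problem in one scalar variable. We then determine the structure of the maximizers, which is far more rigid than in the full-batch case. Under a mild condition on the data, leaving even one example out of each batch forces the first layer to compute the label, up to scale and rotation, and all other layers only to pass it on. We also show that the step size bounds the distance from this structure at every stable minimum. Lastly, we compare the two criteria on white data, and find that the flattest minima and the most stable minima typically form disjoint sets.

\section{Problem Setting and Motivation}\label{sec:setting}

We study networks $f_w(x)=W_m\cdots W_1x$ of depth $m\ge2$, where $W_k\in\R^{d_k\times d_{k-1}}$, $d_0=d_x$, $d_m=d_y$, and $w$ stacks the vectorized weights. There are $n\ge2$ examples, with losses $\ell_i(w)=\|y_i-f_w(x_i)\|^2$. We write $\Eh$ for the average over the examples, and set $\Sigma_x=\Eh[xx^\top]$ and $\Sigma_y=\Eh[yy^\top]$. The following assumption holds throughout.
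\begin{enumerate}
\item[\textbf{A1}] The inputs span $\R^{d_x}$, the labels are $y_i=Tx_i$ for a matrix $T$ of rank $r\ge1$, and $d_k\ge r$ for all $k$.
\end{enumerate}
The spanning requirement costs no generality. The action of $W_1$ on the orthogonal complement of the inputs affects no $\ell_i$ and is never updated, so we may discard that subspace. Hence A1 only says that the network can fit the labels and that they are not all zero. It covers noiseless linear teachers, as well as arbitrary labels on linearly independent inputs. The global minima form the set $\Omega=\{w:W_m\cdots W_1=T\}$, and each of them is a fixed point of SGD.

Let $H_i=\nabla^2\ell_i(w)$ for $w\in\Omega$. Denote the average of these matrices over a batch $\cB$ by $H_\cB$, and their average over all examples by $H$. The linearization of SGD around $w$ is
\begin{equation}\label{eq:dyn}
\delta_{t+1}=(I-\eta H_{\cB_t})\,\delta_t ,
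\end{equation}
where the $\cB_t$ are independent, uniformly drawn subsets of $\{1,\dots,n\}$ of size $B$. Fix an even integer $q\ge2$. We call $w$ \emph{stable} at step size $\eta$ if $\sup_t\E\|\delta_t\|^q<\infty$ for every $\delta_0$. The main case is $q=2$, mean square stability \citep{wu2018,mm2024}. Higher moments were studied by \citet{ma2021}. The stable step sizes form an interval $[0,\eta_B(w)]$ (see App.~\ref{app:stab}), whose endpoint we call the \emph{threshold} of $w$. Our objects of study are
\begin{equation}
\eta_B^*=\sup_{w\in\Omega}\eta_B(w),\qquad
\Omega_B^*=\{w\in\Omega:\eta_B(w)=\eta_B^*\}.
\end{equation}
We refer to the elements of $\Omega_B^*$ as the \emph{most stable} minima. For $B=n$ the threshold is $2/\lambda_{\max}(H)$, so $\Omega_n^*$ is the set $\Omega_0$ of flattest minima of \citet{mm2020}. For $B<n$, the set $\Omega_B^*$ plays for SGD the role that $\Omega_0$ plays for GD.

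We split the network at layer $k$ by writing
\begin{equation}
R_k=W_k\cdots W_1,\qquad L_k=W_m\cdots W_{k+1},
\end{equation}
with $R_0=I$ and $L_m=I$, so that $L_kR_k=T$ on $\Omega$. The $k$th representation is $h_k=R_kx$, and its energy is $e_k=\Eh\|h_k\|^2$. The energies $e_0=\Eh\|x\|^2$ and $e_m=\Eh\|y\|^2$ depend only on the data. We say that the data are \emph{normalized} if $\|x_i\|^2=e_0$ and $\|y_i\|^2=e_m$ for all $i$. Two constants will appear repeatedly,
\begin{equation}
\gamma=e_0^{1/m}e_m^{1-1/m},\qquad p=\frac{n-B}{B(n-1)} .
\end{equation}
Note that $p=1$ for $B=1$, and $p\approx1/B$ for $B\ll n$.

\section{Warm-Up: Networks of Width One}

Suppose that the output and all hidden representations are scalars, so that $W_1$ is a row vector and the other layers are numbers $w_2,\dots,w_m$. At a global minimum, $H_i=2g_ig_i^\top$ with
\begin{equation}
g_i=\nabla_wf_w(x_i)=\Big(w_2\cdots w_m\,x_i,\ \frac{y_i}{w_2},\ \dots,\ \frac{y_i}{w_m}\Big).
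\end{equation}
Let $c$ be the geometric mean of $|w_2|,\dots,|w_m|$. Then
\begin{equation}\label{eq:warm}
g_i^\top g_j=c^{2(m-1)}x_i^\top x_j+\Big(\sum_{k=2}^m w_k^{-2}\Big)y_iy_j ,
\end{equation}
and the sum in parentheses is at least $(m-1)c^{-2}$, with equality exactly when $|w_k|=c$ for all $k\ge2$.

Now take $B=1$ and normalized data, so that all the $g_i$ have the same norm $g$. A step of \eqref{eq:dyn} on example $i$ changes $\|\delta\|^2$ by $4\eta(\eta g^2-1)(g_i^\top\delta)^2$. Therefore the threshold is $1/g^2$. Minimizing $g^2$, we find that the most stable minima are those with
\begin{equation}
|w_2|=\dots=|w_m|=(e_m/e_0)^{1/(2m)},
\end{equation}
and that $\eta_1^*=1/(m\gamma)$. Three features of this calculation are worth noting.
\begin{enumerate}
\item \textbf{One parameter.} After equalizing the layers, only the gain $c$ is left to choose. This will remain true for all widths, data sets and batch sizes.
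\item \textbf{Stability versus flatness.} If $\Sigma_x=I$, the sharpness is $2(c^{2(m-1)}+e_m\sum_{k\ge2}w_k^{-2})$, which is smallest for $|w_k|=e_m^{1/(2m)}$. Since $e_0=d_x$, the two criteria disagree whenever $d_x>1$.
\item \textbf{Collapse.} Each hidden representation is a multiple of the label. Here the architecture leaves no other option. In wide networks, which have many other options, stability will impose the same structure.
\end{enumerate}

\section{Main Results}\label{sec:main}

We return to arbitrary dimensions. Guided by \eqref{eq:warm}, define
\begin{equation}
G_c=c^{2(m-1)}I+(m-1)c^{-2}\,T^\top T,\qquad c>0 .
\end{equation}
For a matrix $G\succ0$, let $\tau_B(G)$ be the threshold of \eqref{eq:dyn} with $H_i=2z_iz_i^\top$ and $z_i=G^{1/2}x_i$. This is the threshold of SGD for ordinary least squares, with one output and features $z_i$. For $G=G_c$, these features are isometric to $(c^{m-1}x_i,\sqrt{m-1}\,y_i/c)$. When $q=2$, computing $\tau_B(G)$ is a generalized eigenvalue problem, given in \eqref{eq:tau}.

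\begin{definition}[Collapsed network]\label{def:collapsed}
A minimum $w\in\Omega$ is \emph{collapsed with gain $c>0$} if there are matrices $U_k\in\R^{d_k\times r}$, $1\le k\le m$, with orthonormal columns, such that $\range U_m=\range T$ and
\begin{equation}\label{eq:collapsed}
W_1=c^{1-m}U_1U_m^\top T,\qquad W_kU_{k-1}=cU_k,\qquad W_k^\top U_k=cU_{k-1}\qquad(2\le k\le m).
\end{equation}
It is \emph{canonical} if, in addition, $W_k=cU_kU_{k-1}^\top$ for $2\le k\le m$.
\end{definition}

In a collapsed network, $h_k=c^{k-m}U_kU_m^\top y$ for every $k\ge1$. Canonical networks exist for every $c$, by A1. Our first result is that no minimum is more stable than the best of them.

\begin{theorem}[Largest stable step size]\label{thm:step}
Assume A1. For every batch size $B$ and every even $q$,
\begin{equation}\label{eq:step}
\eta_B^*=\max_{c>0}\ \tau_B(G_c).
\end{equation}
A canonical network with gain $c$ has threshold $\tau_B(G_c)$.
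\end{theorem}

We call a maximizer in \eqref{eq:step} an \emph{optimal gain}. The theorem shows in particular that $\Omega_B^*$ is nonempty, and that widths beyond $r$ do not improve stability. For $B=n$ we have $\tau_n(G)=1/\lambda_{\max}(\Sigma_x^{1/2}G\Sigma_x^{1/2})$, and \eqref{eq:step} becomes the formula for the least sharpness due to \citet{fang2026}, who attained it with the same canonical networks.

Under GD, canonical networks are generally just a few of many optimal solutions. For example, if $\Sigma_x=I$, then the balanced network, whose layers all have the $m$th roots of the singular values of $T$, is also flattest. Under SGD this freedom disappears, provided that the examples do not split into groups that never interact. Define the \emph{graph of $G$} to have vertices $1,\dots,n$, with an edge between $i\ne j$ whenever $x_i^\top Gx_j\neq0$.
\begin{enumerate}
\item[\textbf{A2}] The graph of $G_c$ is connected for every $c>0$.
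\end{enumerate}
Each of the following conditions implies A2.
\begin{enumerate}[label=(\alph*)]
\item All pairs satisfy $x_i^\top x_j>0$ and $y_i^\top y_j\ge0$. In this case the graph is complete.
\item $n>d_x$, and any $d_x$ of the inputs are linearly independent. A disconnected graph would split the inputs into two groups with $G_c$-orthogonal spans, whose dimensions would add up to more than $d_x$.
\item $n\ge3$, no two inputs are orthogonal, and no negative number occurs twice among the ratios $y_i^\top y_j/x_i^\top x_j$, $i<j$. Then at most one edge is missing for each $c$.
\end{enumerate}

\begin{theorem}[Collapse]\label{thm:collapse}
Assume A1 and A2, let $B<n$, and let $q$ be even. Then every $w\in\Omega_B^*$ is collapsed, with an optimal gain. If $r=d_y$, then conversely every collapsed minimum with an optimal gain belongs to $\Omega_B^*$.
\end{theorem}

It is instructive to compare \eqref{eq:collapsed} with the layer coupling of \citet[Theorem~3]{mm2020}. Flatness forces consecutive layers to share one singular vector. Maximal stability for SGD forces them to share $r$ singular vectors, all with the same singular value from the second layer on. Moreover, the first layer must discard every component of the input that the label does not use. When $r=d_y$, the theorem describes $\Omega_B^*$ completely. Given the gain, all that is left to choose are the bases $U_k$, and blocks of the middle layers that receive no signal and do not reach the output.

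For the rest of this section we take $q=2$. Theorem~\ref{thm:collapse} concerns a single step size, so we next ask what remains of it at smaller ones. We measure how close layer $k$ is to collapse by its \emph{alignment},
\begin{equation}\label{eq:align}
\alpha_k=1-\min_{s,U}\frac{\Eh\|h_k-sUy\|^2}{\Eh\|h_k\|^2}=\frac{\big\|\Eh[h_ky^\top]\big\|_*^2}{e_ke_m}.
\end{equation}
Here $s\ge0$, the map $U$ ranges over linear isometries from $\range T$ into $\R^{d_k}$, and $\|\cdot\|_*$ is the nuclear norm. Thus $\alpha_k$ is the fraction of the energy of $h_k$ that a scaled isometric copy of the label accounts for, and $\alpha_m=1$.

\begin{theorem}[Alignment of stable minima]\label{thm:align}
Assume A1, and let $B<n$ and $q=2$. If $w\in\Omega$ is stable at step size $\eta$, then
\begin{equation}\label{eq:alignbound}
\eta\,p\,e_m\sum_{k=1}^m\frac{e_{k-1}}{\alpha_ke_k}\le1,
\qquad\text{and hence}\qquad
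\prod_{k=1}^{m-1}\alpha_k\ \ge\ (\eta\,p\,m\gamma)^m .
\end{equation}
For every $\alpha_1,\dots,\alpha_{m-1}\in(0,1)$, there is an instance with these alignments and with $B=1$ in which both bounds are equalities at $\eta=\eta_1(w)$.
\end{theorem}

The bound does not require A2, and it does not deteriorate with the widths or with the conditioning of the data. It forces the alignments to approach one as $\eta$ approaches $1/(pm\gamma)$. The next result shows that for normalized data and small batches, step sizes close to this value are indeed stable at some minima.

\begin{corollary}[Normalized data]\label{cor:norm}
Assume A1, let $B<n$ and $q=2$, and suppose that the data are normalized. Let $\rho$ be the smaller of the effective ranks $\tr\Sigma_x/\lambda_{\max}(\Sigma_x)$ and $\tr\Sigma_y/\lambda_{\max}(\Sigma_y)$. Then
\begin{equation}
\frac{1}{m\gamma\,\big(p+(1-p)/\rho\big)}\ \le\ \eta_B^*\ \le\ \frac1{m\gamma\,p}.
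\end{equation}
In particular, $\eta_1^*=1/(m\gamma)$. For $B=1$, the only optimal gain is $c=(e_m/e_0)^{1/(2m)}$.
\end{corollary}

Finally, we compare the most stable minima with the flattest ones, for white inputs.

\begin{theorem}[Flattest versus most stable]\label{thm:flat}
Assume A1 and $\Sigma_x=I$, let $B<n$ and $q=2$, and write $\sigma=\sigma_{\max}(T)$.
\begin{enumerate}[label=\roman*.]
\item Under A2, the sets $\Omega_0$ and $\Omega_B^*$ intersect if and only if $T^\top T=\sigma^2I$.
\item Every $w\in\Omega_0$ satisfies $\eta_B(w)\le1/(p\,d_x\sigma^{2-2/m})$. Consequently, if the data are normalized, then
\begin{equation}\label{eq:ratio}
\frac{\eta_1^*}{\eta_1(w)}\ \ge\ \frac1m\left(\frac{d_x\,\sigma^2}{\|T\|_\F^2}\right)^{1-1/m}
\qquad\text{for all }w\in\Omega_0 .
\end{equation}
\end{enumerate}
\end{theorem}

For a target of rank one and depth $m=\lceil\ln d_x\rceil\ge2$, the right side of \eqref{eq:ratio} is at least $d_x/(3\lceil\ln d_x\rceil)$. There is then a wide range of step sizes at which SGD has stable minima, none of which is flattest.

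\section{Proof of Theorem~\ref{thm:step}}\label{sec:proof}

The argument rests on two lemmas, which we also use for Theorems~\ref{thm:collapse} and~\ref{thm:flat}. The derivative of the product $W_m\cdots W_1$ maps $(\Delta_1,\dots,\Delta_m)$ to $\sum_kL_k\Delta_kR_{k-1}$. Since all residuals vanish on $\Omega$, it follows as in \citet[Lemma~3]{mm2020} that
\begin{equation}\label{eq:hess}
H_i=2\,\Phi\,(x_ix_i^\top\otimes I)\,\Phi^\top ,
\end{equation}
where $\Phi$ stacks the blocks $R_{k-1}\otimes L_k^\top$, $1\le k\le m$, vertically. We call
\begin{equation}\label{eq:kernel}
K_w=\Phi^\top\Phi=\sum_{k=1}^mR_{k-1}^\top R_{k-1}\otimes L_kL_k^\top
\end{equation}
the \emph{kernel} of $w$. More generally, for any nonzero $K\succeq0$ of this size, let $\eta_B(K)$ be the threshold of the matrices \eqref{eq:hess} formed from any $\Phi$ with $\Phi^\top\Phi=K$. This does not depend on the choice of $\Phi$, and it has the following properties (see App.~\ref{app:compare}).

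\begin{lemma}[Comparison of kernels]\label{lem:compare}
Let $G\succ0$, and let $u\in\R^{d_y}$ be a unit vector.
\begin{enumerate}[label=\roman*.]
\item If $K\succeq K'\succeq0$ and $K'\ne0$, then $\eta_B(K)\le\eta_B(K')$. Moreover, $\eta_B(G\otimes uu^\top)=\eta_B(G\otimes I)=\tau_B(G)$.
\item Suppose that $K\succeq G\otimes uu^\top$ and $\eta_B(K)=\tau_B(G)$. If $B<n$ and the graph of $G$ is connected, then $K(x\otimes u)=Gx\otimes u$ for all $x$.
\end{enumerate}
\end{lemma}

To bound the sharpness from below, it is enough to evaluate $K_w$ on one test vector, which can be chosen from the data. Lemma~\ref{lem:compare} calls for more, namely a lower bound on $K_w$ that holds in all directions at once. We obtain it by letting the network, rather than the data, choose a path. Set
\begin{equation}
\pi(x)=\prod_{k=1}^{m-1}\|R_kx\| ,
\end{equation}
and call $v$ a \emph{cheapest input} if it minimizes $\pi$ over $\{x:\|Tx\|=1\}$. Such an input exists. Indeed, $\pi(x)$ and $Tx$ depend only on $W_1x$, so we may restrict $x$ to $(\ker W_1)^\perp$. On the constraint set we have $\|R_kx\|\ge1/\sigma_{\max}(L_k)$ for each $k$. Hence $\pi(x)$ is at least a positive constant times $\|W_1x\|$, and it tends to infinity with $\|x\|$.

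\begin{lemma}[Cheapest path]\label{lem:path}
Let $w\in\Omega$ and $\|Tv\|=1$, and set $u=Tv$ and $a_k=\|R_kv\|$. Then
\begin{equation}\label{eq:path}
K_w\succeq\tilde G\otimes uu^\top,\qquad\text{where}\quad\tilde G=\sum_{k=1}^ma_k^{-2}R_{k-1}^\top R_{k-1}.
\end{equation}
If $v$ is a cheapest input, then also $\tilde G\succeq G_c$ for $c=a_1^{-1/(m-1)}$.
\end{lemma}

\begin{proof}
Since $L_kR_kv=u$, each $a_k$ is positive, and $L_k$ maps the unit vector $b=R_kv/a_k$ to $u/a_k$. Therefore $L_kL_k^\top\succeq L_kbb^\top L_k^\top=a_k^{-2}uu^\top$. Substituting this in \eqref{eq:kernel} gives \eqref{eq:path}.

The term $k=1$ of $\tilde G$ equals $c^{2(m-1)}I$. To handle the other terms, note that $a_m=1$, so $a_2\cdots a_m=\pi(v)/a_1$. If $v$ is cheapest, then by homogeneity $\pi(x)\ge\pi(v)\|Tx\|^{m-1}$ for every $x$. The inequality of arithmetic and geometric means now yields
\begin{equation}\label{eq:amgm}
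\frac1{m-1}\sum_{k=2}^m\frac{\|R_{k-1}x\|^2}{a_k^2}\ \ge\ \left(\frac{a_1\,\pi(x)}{\pi(v)}\right)^{\frac2{m-1}}\ \ge\ c^{-2}\|Tx\|^2 .
\end{equation}
This holds for all $x$, which proves that $\tilde G\succeq G_c$.
\end{proof}

By the two lemmas, for every $w\in\Omega$ there is a $c>0$ with
\begin{equation}\label{eq:dominate}
\eta_B(w)\le\eta_B(G_c\otimes uu^\top)=\tau_B(G_c).
\end{equation}
Conversely, a canonical network with gain $c$ has $R_k^\top R_k=c^{2(k-m)}T^\top T$ for $k\ge1$. It also has $uu^\top\preceq c^{2(k-m)}L_kL_k^\top\preceq I$ for every $k\ge1$ and every unit vector $u\in\range T$. Thus its kernel lies between $G_c\otimes uu^\top$ and $G_c\otimes I$, and its threshold is $\tau_B(G_c)$ by Lemma~\ref{lem:compare}(i).

It remains to see that the supremum over $c$ is attained. By Lemma~\ref{lem:basic}(i) in App.~\ref{app:stab}, stability is a closed condition on the pair $(\eta,c)$, so $c\mapsto\tau_B(G_c)$ is upper semicontinuous. By Lemma~\ref{lem:basic}(iii), this function is positive and at most $1/\lambda_{\max}(\Sigma_x^{1/2}G_c\Sigma_x^{1/2})$. That bound tends to zero both as $c\to0$ and as $c\to\infty$, so a maximizer exists. \qed

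The gain in \eqref{eq:dominate} was computed from the weights alone. Hence, for each network there is a single canonical network that implements the same function and is at least as stable, simultaneously for all batch sizes, all even moments, and all training sets that satisfy A1 with this target.

\section{Examples}

\paragraph{Learning one coordinate}
Let the inputs be all points of $\{\pm1\}^d$, and let the label be the first coordinate. These data are white and normalized. The largest stable step size for GD is $1/m$, which decreases with depth. For single-example SGD it is $1/(md^{1/m})$, which increases with depth until $m\approx\ln d$. For $d=1000$ and $m=3$, the canonical network with the optimal gain is stable up to $\eta=1/30$, and its sharpness is $40.02$. The flattest minima have sharpness $6$, yet all of them are unstable for $\eta>1/1000$.

\paragraph{Rescaling a balanced network}
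The gap is not only a matter of the scales of the layers. Take $m=2$, inputs $\{\pm1\}^{d+1}$, and $T=\diag(1,d^{-2/3},\dots,d^{-2/3})$. For every $s>0$, the minimum $W_1=sT^{1/2}$, $W_2=s^{-1}T^{1/2}$ has
\begin{equation}
\alpha_1=\frac{(\tr T^{3/2})^2}{\tr T\,\tr T^2}\le4d^{-1/3}.
\end{equation}
By Theorem~\ref{thm:align} and Corollary~\ref{cor:norm}, its threshold for $B=1$ is at most $2d^{-1/6}\eta_1^*$, whatever the value of $s$.

\paragraph{Classification}
Consider linearly independent inputs with positive inner products, one-hot labels with every class present, and hidden widths at least $d_y$. After restricting to the span of the inputs, A1 and A2 hold. For any $B<n$, Theorem~\ref{thm:collapse} says that each hidden layer of a most stable network maps all examples of a class to one vector. The vectors of different classes are orthogonal and have equal norms, even if the classes have different sizes. In the last hidden layer, they are proportional to the rows of $W_m$. These are the geometric properties known as neural collapse \citep{papyan2020}. If the inputs have unit norm, then $\eta_1^*=1/m$ for every such data set.

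\paragraph{Examples that do not interact}
Assumption A2 cannot be dropped from Theorem~\ref{thm:collapse}. Let the inputs be the standard basis vectors, let $T$ be diagonal with distinct positive entries, the largest being $\sigma$, and let $B=1$. For diagonal $G$ the coordinates evolve separately, so $\tau_1(G)=1/\max_iG_{ii}$. Theorem~\ref{thm:step} gives $\eta_1^*=1/(m\sigma^{2-2/m})$. The network $W_k=T^{1/m}$ is not collapsed. Nevertheless, its kernel is at most $m\sigma^{2-2/m}I$, so it is most stable.

\section{Related Work}

\paragraph{Flat minima of linear networks}
\citet{mm2020} found the least sharpness for white inputs and conjectured its value in general. \citet{marion2024} bounded it for one output, and \citet{kamber2026} studied the sharpness of arbitrary minima in matrix factorization. The closest work to ours is that of \citet{fang2026}. They proved the conjecture, which is the case $B=n$ of Theorem~\ref{thm:step}, and showed that balanced minima need not be flattest for anisotropic inputs. For SGD, they noted the consequence $\eta_B^*\le\eta_n^*$. The idea of following one signal through the layers and applying the inequality of arithmetic and geometric means comes from \citet{mm2020}, and is also used by \citet{fang2026}. What we add to it is the choice of the cheapest input. This turns a bound on one eigenvalue into a matrix inequality, and thereby gives access to all batch sizes.

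\paragraph{Stability of SGD}
Mean square stability was analyzed by \citet{defossez2015} for least squares, and by \citet{wu2018} as a mechanism for selecting minima. The moment operator that we use appears in \citet{ma2021}, and the exact mean square threshold of a given minimum was derived by \citet{mm2024}. We optimize this threshold over the set of minima. For one output, \citet{wusu2023} showed that stability bounds the trace of the Hessian, and our bound \eqref{eq:trace} is of this kind. The dependence on $B$ in Corollary~\ref{cor:norm} is the linear scaling up to a critical batch size that is familiar from least squares \citep{ma2018}.

\paragraph{Label noise and the Hessian trace}
With noisy labels and small steps, SGD is associated with other selection rules, based on the Hessian trace or on gradient fluctuations. For deep linear networks these were studied by \citet{gatmiry2023}, \citet{ziyin2024} and \citet{xu2026}. Minima of least trace generally differ from ours. In our normalization, the least trace over $\Omega$ is $2m(d_ye_0)^{1/m}\|T\Sigma_x^{1/2}\|_*^{2-2/m}$ \citep[Theorem~1]{xu2026}. A collapsed minimum has $e_k\|L_k\|_\F^2\ge re_m$ for $k\ge1$, so its trace $2\sum_ke_{k-1}\|L_k\|_\F^2$ is at least $2m(d_ye_0)^{1/m}(re_m)^{1-1/m}$. This is strictly larger unless the nonzero eigenvalues of $\Sigma_y$ are all equal.

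\paragraph{Neural collapse}
In linear layers, collapse is usually derived from weight decay, for example by \citet{dang2023}. \citet{jacot2024} also connected it to large step sizes, showing that bounds on the tangent kernel and on the weights imply good conditioning of a linear head. In our setting there is no regularization, and exact collapse of every hidden layer follows from maximal stability alone. The sampling of batches is essential for this, since the statement is false for $B=n$.

\section{Conclusion}

In deep linear networks, the minima that tolerate the largest SGD step size are generally not the flattest ones. Under a mild condition on the data, they compute the label in the first layer and carry it through the remaining layers with one common gain. Their threshold is that of a linear regression on the inputs concatenated with the labels. At smaller step sizes, stability still imposes a lower bound on the alignment of all hidden layers with the label. These results concern moments of the linearized dynamics at minima that fit the data exactly. They do not assert that SGD reaches these minima from a given initialization, and they do not cover momentum or almost sure stability \citep{chemnitz2025}, for which the answer may be different.

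\clearpage
\appendix
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{equation}{0}
\setcounter{lemma}{0}

\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Stability of Moments}\label{app:stab}

Here we collect the facts about \eqref{eq:dyn} that we need. The stability criteria are essentially those of \citet{ma2021} and \citet{mm2024}, and we include proofs for completeness. Let $H_1,\dots,H_n$ be any positive semidefinite $N\times N$ matrices, not all zero. The symmetric tensors in $(\R^N)^{\otimes q}$ are spanned by the powers $b^{\otimes q}$. On this space, define the self-adjoint \emph{moment operator}
\begin{equation}
\cQ_\eta=\E\big[(I-\eta H_\cB)^{\otimes q}\big].
\end{equation}

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}[label=\roman*.]
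\item The family $(H_i)$ is stable at $\eta$ if and only if $\|\cQ_\eta\|\le1$.
\item If $V^\top V=I$, then the moment operator of $(V^\top H_iV)$ is $(V^{\otimes q})^\top\cQ_\eta V^{\otimes q}$. In particular, this family is stable whenever $(H_i)$ is.
\item The stable step sizes form an interval $[0,\bar\eta]$ with $0<\bar\eta\le2/\lambda_{\max}(H)$, and $\|\cQ_{\bar\eta}\|=1$.
\item For every $\eta$ there is a nonzero finite sum $\xi=\sum_jb_j^{\otimes q}$ such that $\cQ_\eta\xi=\|\cQ_\eta\|\,\xi$.
\item For $q=2$, the family is stable at $\eta>0$ if and only if every symmetric matrix $X$ satisfies
\begin{equation}\label{eq:ms}
\eta\Big[(1-p)\tr(HXHX)+\frac pn\sum_{i=1}^n\tr(H_iXH_iX)\Big]\le2\tr(HX^2).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Independence of the batches gives $\E[\delta_t^{\otimes q}]=\cQ_\eta^t\delta_0^{\otimes q}$. In addition,
\[
\big\|\E[\delta_t^{\otimes q}]\big\|\le\E\|\delta_t\|^q=\big\langle\E[\delta_t^{\otimes q}],\,I^{\otimes q/2}\big\rangle .
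\]
Hence stability is equivalent to boundedness of the powers of $\cQ_\eta$. For a self-adjoint operator, this means $\|\cQ_\eta\|\le1$.

(ii) We have $V^\top(I-\eta H_\cB)V=I-\eta V^\top H_\cB V$, and $V^{\otimes q}$ is an isometry that maps symmetric tensors to symmetric tensors. Now apply (i).

(iii) Appending coordinates that never move does not affect stability. So if $(H_i)$ is stable at $\eta$, then so is the block diagonal family $(\diag(H_i,0))$. For $\theta\in[0,1]$, applying (ii) to the latter with $Vb=(\sqrt\theta\,b,\sqrt{1-\theta}\,b)$ shows that $(\theta H_i)$ is stable at $\eta$. Equivalently, $(H_i)$ is stable at $\theta\eta$. The stable step sizes therefore form an interval, which is closed by (i). If $\eta\le2/\max_i\lambda_{\max}(H_i)$, then no step increases $\|\delta_t\|$, so $\bar\eta>0$. Stability requires $\E[\delta_t]=(I-\eta H)^t\delta_0$ to stay bounded, so $\bar\eta\le2/\lambda_{\max}(H)$. Finally, $\|\cQ_{\bar\eta}\|=1$ by continuity in $\eta$.

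(iv) The finite sums of $q$th powers form a convex cone that spans the symmetric tensors. This cone is generated by the convex hull of $\{b^{\otimes q}:\|b\|=1\}$, a compact set on which $\langle\cdot,I^{\otimes q/2}\rangle=1$. It is therefore closed and contains no line. It is also preserved by $\cQ_\eta$. The Perron--Frobenius theorem for cones states that a linear map preserving such a cone has an eigenvector in the cone whose eigenvalue is the spectral radius \citep[Chapter~1, Theorem~3.2]{berman1994}. Here the spectral radius equals $\|\cQ_\eta\|$.

(v) By (iv), $\|\cQ_\eta\|$ is the largest eigenvalue of $\cQ_\eta$. Thus stability means that $\langle X,\cQ_\eta X\rangle\le\|X\|_\F^2$ for all symmetric $X$, where
\[
\langle X,\cQ_\eta X\rangle=\|X\|_\F^2-2\eta\tr(HX^2)+\eta^2\,\E\tr(H_\cB XH_\cB X).
\]
The covariance of a mean of $B$ samples drawn without replacement is $p$ times the covariance of one sample. Hence the last expectation equals the bracket in \eqref{eq:ms}.
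\end{proof}

Every trace in \eqref{eq:ms} is nonnegative. We record two consequences for $q=2$ and $H_i=2z_iz_i^\top$, where $z_i=G^{1/2}x_i$. The substitution $Y=G^{1/2}XG^{1/2}$ gives
\begin{equation}\label{eq:tau}
\tau_B(G)=\inf_Y\ \frac{\tr(\Sigma_xYG^{-1}Y)}{(1-p)\tr(\Sigma_xY\Sigma_xY)+p\,\Eh[(x^\top Yx)^2]},
\end{equation}
where the infimum is over symmetric $Y$ for which the denominator is nonzero. Taking $Y=G$ and applying Jensen's inequality gives, for $B<n$,
\begin{equation}\label{eq:trace}
\tau_B(G)\le\frac1{p\,\tr(\Sigma_xG)} .
\end{equation}

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

After padding with zero rows, two matrices $\Phi$ with the same $\Phi^\top\Phi$ differ by an orthogonal matrix on the left. Padding appends coordinates that never move, and an orthogonal change of coordinates preserves $\|\delta_t\|$. Therefore $\eta_B(K)$ is well defined.

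\paragraph{Part (i)}
Write $K'=\Phi'^\top\Phi'$ and $F=K-K'$. Stacking $\Phi'$ on top of $F^{1/2}$ gives a factor $\Phi$ of $K$. The matrices \eqref{eq:hess} formed from $\Phi'$ are the upper left blocks of those formed from $\Phi$, so $\eta_B(K)\le\eta_B(K')$ by Lemma~\ref{lem:basic}(ii).

The factor $G^{1/2}\otimes u^\top$ of $G\otimes uu^\top$ yields the matrices $2z_iz_i^\top$, whose threshold is $\tau_B(G)$. The factor $G^{1/2}\otimes I$ of $G\otimes I$ yields $2z_iz_i^\top\otimes I$. The corresponding dynamics consist of $d_y$ copies of the previous ones, driven by the same batches. The $q$th moment of the whole vector is bounded if and only if that of each copy is, so the threshold is again $\tau_B(G)$.

\paragraph{Part (ii)}
Let $F=K-G\otimes uu^\top$, and form the $H_i$ from the factor that stacks $G^{1/2}\otimes u^\top$ on top of $F^{1/2}$. For $b\in\R^{d_x}$ we have $\Phi^\top(b,0)=G^{1/2}b\otimes u$, and therefore
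\begin{equation}\label{eq:action}
H_i\,(b,0)=2(z_i^\top b)\,\big(z_i,\ F^{1/2}(x_i\otimes u)\big).
\end{equation}
Set $\eta=\tau_B(G)=\eta_B(K)$. By Lemma~\ref{lem:basic}(iii) and (iv), the moment operator of $(2z_iz_i^\top)$ at this step size fixes a nonzero tensor $\sum_jb_j^{\otimes q}$. Let $\xi=\sum_j(b_j,0)^{\otimes q}$, and let $\cQ_\eta$ be the moment operator of $(H_i)$. Lemma~\ref{lem:basic}(ii) gives $\langle\xi,\cQ_\eta\xi\rangle=\|\xi\|^2$. Since $\|\cQ_\eta\|\le1$, it follows that $\cQ_\eta\xi=\xi$.

Let $\cV\neq\{0\}$ be the span of the $b_j$. Any vector $g$ orthogonal to $\cV\times\{0\}$ satisfies
\[
0=\langle g^{\otimes q},\xi\rangle=\langle g^{\otimes q},\cQ_\eta\xi\rangle=\eta^q\sum_j\E\big[\langle g,H_\cB(b_j,0)\rangle^q\big].
\]
As $q$ is even, each inner product on the right vanishes for every batch. Hence $\cV\times\{0\}$ is invariant under every $H_\cB$.

Since $B<n$, for any $i\ne j$ there are two batches that differ only by replacing $i$ with $j$, and their Hessians differ by $(H_i-H_j)/B$. Moreover, $H_i=H_\cB+\frac1B\sum_{j\in\cB}(H_i-H_j)$. Each $H_i$ is thus a linear combination of batch Hessians, and it also leaves $\cV\times\{0\}$ invariant.

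Let $S$ be the set of indices $i$ for which $z_i$ is not orthogonal to $\cV$. This set is nonempty, because the $z_i$ span $\R^{d_x}$. For $i\in S$, invariance and \eqref{eq:action} give
\[
z_i\in\cV\qquad\text{and}\qquad F^{1/2}(x_i\otimes u)=0 .
\]
If $j$ is a neighbor of $i\in S$ in the graph of $G$, then $z_j^\top z_i\neq0$, so $j\in S$. By connectedness, $S$ contains every index. The inputs span $\R^{d_x}$, so $F(x\otimes u)=0$ for all $x$, which is the claim. \qed

\section{Proof of Theorem~\ref{thm:collapse}}

Let $w\in\Omega_B^*$, let $v$ be any cheapest input, and define $u$, $a_k$, $\tilde G$ and $c$ as in Lemma~\ref{lem:path}. By \eqref{eq:dominate} and Theorem~\ref{thm:step},
\[
\eta_B^*=\eta_B(w)\le\tau_B(G_c)\le\eta_B^* .
\]
So $c$ is an optimal gain, and Lemma~\ref{lem:compare}(ii) applies with $G=G_c$. It shows that for every $x$,
\begin{equation}\label{eq:chain}
x^\top G_cx=(x\otimes u)^\top K_w(x\otimes u)=\sum_{k=1}^m\|R_{k-1}x\|^2\|L_k^\top u\|^2\ \ge\ x^\top\tilde Gx\ \ge\ x^\top G_cx .
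\end{equation}
The first inequality holds term by term, because the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\|L_k^\top u\|\,a_k\ \ge\ \langle L_k^\top u,R_kv\rangle=1 .
\end{equation}
Both inequalities in \eqref{eq:chain} must be equalities. We use them in turn.

\paragraph{The representations}
Equality in the second inequality means equality throughout \eqref{eq:amgm}. Therefore $\|R_{k-1}x\|=a_k\|Tx\|/c$ for all $x$ and all $2\le k\le m$. Taking $x=v$ and using $a_m=1$ gives $a_k=c^{k-m}$ for $k\ge1$. Hence
\begin{equation}\label{eq:norms}
\|R_kx\|=c^{k-m}\|Tx\|\qquad\text{for all $x$ and all }1\le k\le m .
\end{equation}
Let the columns of $U_m$ be an orthonormal basis of $\range T$. The matrix $U_m^\top T$ maps onto $\R^r$ and satisfies $\|U_m^\top Tx\|=\|Tx\|$. By \eqref{eq:norms}, the rule $U_m^\top Tx\mapsto c^{m-k}R_kx$ defines a linear isometry $U_k$ from $\R^r$ into $\R^{d_k}$. That is, $R_k=c^{k-m}U_kU_m^\top T$. For $k=1$, this is the first identity in \eqref{eq:collapsed}. For $k\ge2$, the relation $W_kR_{k-1}=R_k$ and the surjectivity of $U_m^\top T$ give $W_kU_{k-1}=cU_k$.

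\paragraph{The transposed layers}
By \eqref{eq:norms}, $\pi$ is constant on $\{x:\|Tx\|=1\}$. Every $v$ in this set is therefore cheapest, and all of them give the same $a_k$ and $c$. So \eqref{eq:chain} holds with equality for each such $v$. Taking $x=v$ makes all the coefficients $\|R_{k-1}x\|^2$ positive, which forces equality in \eqref{eq:cs} for every $k$. Hence
\[
L_k^\top u=a_k^{-2}R_kv=c^{m-k}U_kU_m^\top u
\]
for every unit vector $u\in\range T$. Equivalently, $L_k^\top U_m=c^{m-k}U_k$. Since $L_{k-1}^\top=W_k^\top L_k^\top$, we obtain $W_k^\top U_k=cU_{k-1}$ for $k\ge2$. Thus $w$ is collapsed with gain $c$.

\paragraph{The converse}
If $w$ is collapsed with gain $c$, then $R_k^\top R_k=c^{2(k-m)}T^\top T$ and $L_k^\top U_m=c^{m-k}U_k$ for $k\ge1$. When $r=d_y$, the matrix $U_m$ is orthogonal, so $L_kL_k^\top=c^{2(m-k)}I$. Hence $K_w=G_c\otimes I$ and $\eta_B(w)=\tau_B(G_c)$. This equals $\eta_B^*$ if $c$ is optimal. \qed

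\section{Proofs of Theorem~\ref{thm:align} and Corollary~\ref{cor:norm}}

\subsection{The Alignment Bound}

We evaluate \eqref{eq:ms} at a block diagonal matrix built from the representations. Let the columns of $U_m$ be an orthonormal basis of $\range T$, and let $\tilde y=U_m^\top y\in\R^r$. For $1\le k\le m$, define
\[
Z=\big(\Eh[\tilde y\tilde y^\top]\big)^{1/2},\qquad C_k=\Eh[h_k\tilde y^\top],\qquad N_k=(C_k^\top C_k)^{1/2},\qquad\nu_k=\tr N_k .
\]
Then $Z\succ0$ and $\tr Z^2=e_m$. Since $L_kh_k=y$, we have $L_kC_k=U_mZ^2$. Thus $C_k$ has rank $r$, and $N_k\succ0$.

For $U\in\R^{d_k\times r}$ with orthonormal columns, $\Eh\|h_k-sU\tilde y\|^2=e_k-2s\tr(U^\top C_k)+s^2e_m$. The largest value of $\tr(U^\top C_k)$ is $\|C_k\|_*=\nu_k$. Minimizing over $s$ gives $\alpha_k=\nu_k^2/(e_ke_m)>0$, which is the second expression in \eqref{eq:align}.

Now set
\[
Y_k=(Z^2N_k^{-1}Z^2)^{1/2},\qquad X_k=\nu_k^{-3/2}\,C_kZ^{-2}Y_kZ^{-2}C_k^\top .
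\]
From $L_kC_k=U_mZ^2$ we get
\begin{equation}\label{eq:Xk}
L_kX_kL_k^\top=\nu_k^{-3/2}U_mY_kU_m^\top,\qquad
\|L_kX_k\|_\F^2=\nu_k^{-3}\tr\big(Y_k^2Z^{-2}N_k^2Z^{-2}\big)=\nu_k^{-2}.
\end{equation}
Two applications of the Cauchy--Schwarz inequality give
\begin{align*}
e_m^2&=\big\langle Y_k^{1/2}Z^{1/2},\,Y_k^{-1/2}Z^{3/2}\big\rangle^2\le\tr(ZY_k)\,\tr(Z^3Y_k^{-1}),\\
\tr(Z^3Y_k^{-1})&=\big\langle Z,\,Y_k^{-1}Z^2\big\rangle\le\|Z\|_\F\,\|Y_k^{-1}Z^2\|_\F=\sqrt{e_m\nu_k},
\end{align*}
where the last step uses $Z^2Y_k^{-2}Z^2=N_k$. Consequently,
\begin{equation}\label{eq:ZY}
\tr(ZY_k)\ge e_m^{3/2}\nu_k^{-1/2}.
\end{equation}

Let $X$ be block diagonal with blocks $I_{d_{k-1}}\otimes X_k$, and put $\beta=\sum_{k=1}^me_{k-1}/\nu_k^2$. By \eqref{eq:hess}, $H_i=2J_i^\top J_i$, where $J_i$ is the block row with blocks $(R_{k-1}x_i)^\top\otimes L_k$. Hence
\[
J_iXJ_i^\top=\sum_{k=1}^m\|R_{k-1}x_i\|^2L_kX_kL_k^\top,\qquad
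\tr(HX^2)=2\sum_{k=1}^me_{k-1}\|L_kX_k\|_\F^2=2\beta .
\]
Using convexity of the squared norm and \eqref{eq:Xk}, then the Cauchy--Schwarz inequality against $Z$, and then \eqref{eq:ZY}, we obtain
\begin{align*}
\frac1n\sum_{i=1}^n\tr(H_iXH_iX)&=\frac4n\sum_{i=1}^n\|J_iXJ_i^\top\|_\F^2
\ \ge\ 4\Big\|\sum_{k=1}^me_{k-1}\nu_k^{-3/2}Y_k\Big\|_\F^2\\
&\ge\frac4{e_m}\Big(\sum_{k=1}^me_{k-1}\nu_k^{-3/2}\tr(ZY_k)\Big)^2\ \ge\ 4e_m^2\beta^2 .
\end{align*}
Dropping the nonnegative term $(1-p)\tr(HXHX)$ from \eqref{eq:ms} now gives $\eta\,p\,e_m^2\beta\le1$. Since $\nu_k^2=\alpha_ke_ke_m$, this is the first bound in \eqref{eq:alignbound}. The $m$ terms of its sum have product $e_0/(e_m\prod_{k<m}\alpha_k)$. The second bound therefore follows from the inequality of arithmetic and geometric means.

\subsection{Tightness}

Let the inputs be the four points of $\{\pm1\}^2$, let the label be the first coordinate, and let all hidden widths be two. Given $\alpha_1,\dots,\alpha_{m-1}\in(0,1)$, set $t_k=(1/\alpha_k-1)^{1/2}$. For any positive $a_1,\dots,a_{m-1}$, there is a global minimum with $R_k=a_k\diag(1,t_k)$ and $L_k=(1/a_k,\,0)$ for $1\le k<m$. Its energies are $e_k=a_k^2/\alpha_k$, and its alignments are the prescribed ones. Since $e_m=1$, every example satisfies
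\[
\|J_i\|^2=\sum_{k=1}^m\frac{e_{k-1}}{\alpha_ke_k}.
\]
When $B=1$ and $\eta$ is the reciprocal of this sum, each step of \eqref{eq:dyn} is a reflection. The minimum is then stable, and the first bound in \eqref{eq:alignbound} is an equality. Choosing the $a_k$ so that the $m$ terms of the sum are equal makes the second bound an equality too. \qed

\subsection{Proof of Corollary~\ref{cor:norm}}

The upper bound follows from \eqref{eq:alignbound}, since $\alpha_k\le1$. For the lower bound, take $c=(e_m/e_0)^{1/(2m)}$, so that
\[
G_c=\gamma\Big(\frac{I}{e_0}+(m-1)\frac{T^\top T}{e_m}\Big).
\]
The features $z_i=G_c^{1/2}x_i$ satisfy $\|z_i\|^2=m\gamma$ and $\lambda_{\max}(\Eh[zz^\top])=\lambda_{\max}(\Sigma_x^{1/2}G_c\Sigma_x^{1/2})\le m\gamma/\rho$. For $A\succeq0$ and symmetric $X$ we have $\tr(AXAX)\le\lambda_{\max}(A)\tr(AX^2)$. With $H_i=2z_iz_i^\top$, the bracket in \eqref{eq:ms} is therefore at most $2m\gamma\,(p+(1-p)/\rho)\tr(HX^2)$. This bounds $\tau_B(G_c)$ from below as required, and Theorem~\ref{thm:step} transfers the bound to $\eta_B^*$.

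For $B=1$ the two bounds coincide. Any other gain $c$ has $\tr(\Sigma_xG_c)=c^{2(m-1)}e_0+(m-1)c^{-2}e_m>m\gamma$, so it is not optimal, by \eqref{eq:trace}. \qed

\section{Proof of Theorem~\ref{thm:flat}}

We first recall why a flattest minimum gives the top singular vector of $T$ equal gains \citep[Theorem~2]{mm2020}, since our assumption on the widths is slightly weaker. Let $\bar v$ be a unit top right singular vector of $T$. Apply \eqref{eq:path} with $v=\bar v/\sigma$, so that $a_0=1/\sigma$ and $a_m=1$. Since $\Sigma_x=I$,
\[
\tfrac12\lambda_{\max}(H)=\lambda_{\max}(K_w)\ \ge\ \bar v^\top\tilde G\bar v=\sigma^2\sum_{k=1}^m\frac{a_{k-1}^2}{a_k^2}\ \ge\ m\sigma^{2-2/m}.
\]
A canonical network with gain $c_0=\sigma^{1/m}$ attains this value. Hence, at every flattest minimum the ratios $a_{k-1}/a_k$ are all equal, and
\begin{equation}\label{eq:a1}
a_1=c_0^{1-m}.
\end{equation}

\paragraph{Part (i)}
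If $T^\top T=\sigma^2I$, then $G_c$ is a multiple of the identity, and this multiple is smallest at $c=c_0$. A canonical network with this gain is then both flattest and most stable.

Now suppose that $T^\top T\ne\sigma^2I$. A minimum in $\Omega_0\cap\Omega_B^*$ would be collapsed with an optimal gain $c$, by Theorem~\ref{thm:collapse}. It would then have $a_1=c^{1-m}$, so $c=c_0$ by \eqref{eq:a1}. It thus suffices to show that $c_0$ is not optimal.

For $P\succ0$, let $\phi(P)=\tau_B(P^{-1})$. By \eqref{eq:tau}, $\phi$ is an infimum of nondecreasing linear functions of $P$. Hence it is concave, nondecreasing, and positively homogeneous. Fix $P=G_{c_0}^{-1}$. Differentiating $G_c$ at $c_0$ gives
\[
G_{c_0-t}^{-1}=P+tD+O(t^2),\qquad D=2(m-1)c_0^{-3}\,P(\sigma^2I-T^\top T)P ,
\]
where $D\succeq0$ and $D\ne0$.

Choose $s>0$ so small that the graph of $G'=(P+sD)^{-1}$ contains the graph of $G_{c_0}$, and is therefore connected. We have $G_{c_0}\succeq G'$ and $G_{c_0}\ne G'$. Lemma~\ref{lem:compare}, applied with a single output, gives $\tau_B(G')>\tau_B(G_{c_0})$. In other words, $\kappa=(\phi(P+sD)-\phi(P))/s$ is positive. By concavity, $\phi(P+tD)\ge\phi(P)+\kappa t$ for $0\le t\le s$.

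Since $P\succ0$, there is a constant $C$ such that $G_{c_0-t}^{-1}\succeq(1-Ct^2)(P+tD)$ for all small $t>0$. Therefore
\[
\tau_B(G_{c_0-t})\ \ge\ (1-Ct^2)\big(\tau_B(G_{c_0})+\kappa t\big)\ >\ \tau_B(G_{c_0})
\]
for all sufficiently small $t>0$, and $c_0$ is not optimal.

\paragraph{Part (ii)}
Keeping only the first term of $\tilde G$ in \eqref{eq:path} and using \eqref{eq:a1}, we find that every flattest minimum satisfies $K_w\succeq\sigma^{2-2/m}I\otimes uu^\top$. Lemma~\ref{lem:compare}(i) and \eqref{eq:trace} then give $\eta_B(w)\le1/(p\,d_x\sigma^{2-2/m})$. For white inputs, $e_0=d_x$ and $e_m=\|T\|_\F^2$. If the data are also normalized, Corollary~\ref{cor:norm} gives $1/\eta_1^*=m\,d_x^{1/m}\|T\|_\F^{2-2/m}$, and \eqref{eq:ratio} follows. \qed

\end{document}
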